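# A short validity proof for subgroup consistency tests in the Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivalence tests allow investigators to conclude that the effect of a treatment in a subgroup is close to its effect in the other patients, or in the whole population. Koletzko et al. (2026) proposed six such tests for the Cox model and justified them in six theorems, using delta methods for the bootstrap and for directionally differentiable maps. We replace their proofs by one elementary argument. After a Skorokhod coupling, the $p$-values converge pointwise by dominated convergence, and on the null boundary the limit is bounded below by a uniform random variable. All significance levels and weight functions of the original theorems are covered. The argument gives exact limits, and these show that two of the original boundary assertions must be corrected. The intersection of two TOST procedures is in general strictly conservative at prevalence $1/2$. The bootstrap test can exceed its level if the interaction is negative and its estimator is correlated with that of the prevalence. One change of sign in the algorithm removes the second defect.

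**Keywords:** equivalence testing, Cox model, parametric bootstrap, directional differentiability

## 1 Introduction

When a clinical trial has shown an overall benefit, one often wants to know whether a given subgroup benefits to about the same extent. A non-significant interaction test cannot establish this. An equivalence test can, because its null hypothesis states that the difference between the effects reaches a prescribed margin.

The standard method is the two one-sided tests procedure (TOST) of Schuirmann (1987), which Grill et al. (2020) applied to subgroup consistency for binary outcomes. Less conservative methods take their critical values from a folded normal distribution (see Romano, 2005) or from a bootstrap constrained to the null hypothesis (Dette et al., 2018; Qing et al., 2026). Koletzko et al. (2026) developed all three approaches for the weighted treatment-by-subgroup interaction in the Cox model. Their main result, stated in their Theorems 7.1–7.6, is the asymptotic validity of the six resulting tests. The rejection probability tends to one under the alternative and to zero in the interior of the null hypothesis. On the boundary it tends to the nominal level $\alpha$, except that only an upper bound of $\alpha$ is claimed for the bootstrap test at a kink of the weight function.

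The existing proofs analyse the random critical values. They pass from conditional weak convergence in probability to the behaviour of conditional quantiles, and use the bootstrap delta method for smooth weights. For kinks they invoke a product rule and a delta method for Hadamard directional derivatives, and then refer to the proof of Theorem 2.1(a) in Bastian et al. (2024). That proof is the closest earlier argument. It combines the directional delta method and sub-additivity with uniform convergence of conditional distribution functions and a comparison of quantiles at levels $\alpha$ and $\alpha+\delta$.

In this paper we do not study critical values at all. Each $p$-value is a Gaussian integral that depends on the data only through two estimates and their estimated covariance matrix. A coupling makes these inputs converge pointwise. The limit of the integrand then follows from the definition of a one-sided derivative, and dominated convergence gives the limit of the $p$-value. The same calculation serves for smooth weights and kinks, on and off the boundary. It needs no delta method, no conditional weak convergence and no convergence of quantiles.

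The individual ideas have precedents. Studying a bootstrap along deterministic sequences goes back to Beran (1984). The form $L(Z+Y)-L(Z)$ of the bootstrap limit at a kink is due to Dümbgen (1993); see also Fang and Santos (2019). Bounding it by sub-additivity is the idea we take from Bastian et al. (2024). Cavaliere and Georgiev (2020) assess a bootstrap with a random limit through the limit law of its $p$-value. Our contribution is the reduction of all six theorems to one short calculation, and the exact limits that it produces.

Two of the original boundary assertions are false as printed, and we prove them in corrected form. Remark 2.2 describes both corrections. Section 2 sets out the tests, and the theorems, proofs and counterexamples are in the Supplementary Material (Section 4).

## 2 Consistency of subgroup treatment effects in the Cox model

Consider $n$ independent, identically distributed patients followed on $[0,\tau]$. Patient $i$ has binary treatment and subgroup indicators $X_i=(X_{iT},X_{iS})$, a survival time $T_i$, and a censoring time $C_i$ that is independent of $T_i$ given $X_i$. The hazard is

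$$h(t\mid X_i)=h_0(t)\exp(\beta_TX_{iT}+\beta_SX_{iS}+\beta X_{iT}X_{iS}). \tag{2.1}$$

Let $\hat\beta$ be the partial likelihood estimator of the interaction coefficient $\beta$. Like Koletzko et al. (2026), we impose conditions A–D of Andersen and Gill (1982). Then $\sqrt n(\hat\beta-\beta)$ is asymptotically centred normal with a variance $V_{11}>0$, which is consistently estimated from the observed information.

### 2.1 Hypotheses and assumptions

Let $p\in(0,1)$ be the population prevalence of the subgroup $X_S=1$. Given a margin $\theta>0$ and a Borel weight function $w:\mathbb R\to\mathbb R$, put $d=w(p)|\beta|$ and consider

$$H_0:d\ge\theta\quad\text{against}\quad H_1:d<\theta. \tag{2.2}$$

The weight $w\equiv1$ compares the two subgroups with each other. The weights $w(y)=y$ and $w(y)=1-y$ compare one subgroup with the population, and $w(y)=\max\{y,1-y\}$ compares both with the population. We estimate $d$ by $\hat d=w(\hat p)|\hat\beta|$ and assume the following.

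- **(A1)** $Z_n:=\sqrt n(\hat\beta-\beta,\ \hat p-p)^\top\xrightarrow{d}Z=(Z_1,Z_2)^\top\sim\mathcal N_2(0,V)$, and a positive semidefinite estimator $\hat V$ converges to $V$ in probability.
- **(A2)** $w(p)>0$, and $w$ has finite left and right derivatives $a_-\le a_+$ at $p$.
- **(A3)** If $d=\theta$, both variances $v_\pm^2:=\operatorname{Var}(w(p)Z_1+a_\pm\beta Z_2)$ are positive.

If $w$ is differentiable at $p$, we write $v=v_-=v_+$. With $D(t)=\max\{a_-t,a_+t\}$, assumption (A2) gives $w(p+t)=w(p)+D(t)+o(|t|)$ as $t\to0$. Hence

$$\sqrt n\,\{w(p+t_n/\sqrt n)-w(p)\}\to D(t)\qquad\text{whenever }t_n\to t. \tag{2.3}$$

**Remark 2.1.**

(i) Assumption (A1) is the standing assumption of Theorems 7.3–7.6 in Koletzko et al. (2026). For $w\equiv1$ no prevalence estimate is needed, and (A1) holds with $\hat p=p$ and $V=\operatorname{diag}(V_{11},0)$.

(ii) Their Theorem 7.6 takes a positive weight with a sub-additive Hadamard directional derivative $w_p'$. This implies (A2), since $a_+=w_p'(1)$, $a_-=-w_p'(-1)$ and $0=w_p'(0)\le a_+-a_-$.

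(iii) Assumption (A3) holds automatically if $V$ is nonsingular or $V_{12}=0$. It is implicit in the original proofs, which need a continuous limit law for $\sqrt n(\hat d-\theta)$. It cannot be omitted: for $w(y)=y$, the estimator $\hat p=\theta/|\hat\beta|$ satisfies (A1) on the boundary, but gives $\hat d=\theta$, so the TOST never rejects.

### 2.2 Testing methodology

The tests differ only in the choice of a reference variable $d^*$. Let $\xi\sim\mathcal N_2(0,I_2)$ be independent of the data, and let $\mathbb P^*$ denote probability over $\xi$ alone. The choices are

$$\text{TOST:}\qquad d^*=\theta+\hat\sigma\xi_1, \tag{2.4}$$

$$\text{folded normal test:}\qquad d^*=|\theta+\hat\sigma\xi_1|, \tag{2.5}$$

$$\text{bootstrap test:}\qquad d^*=w(p^*)|\beta^*|,\qquad \begin{pmatrix}\beta^*\\p^*\end{pmatrix}=\begin{pmatrix}\hat r\,\theta/w(\hat p)\\ \hat p\end{pmatrix}+\frac{\hat V^{1/2}\xi}{\sqrt n}. \tag{2.6}$$

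In (2.4) and (2.5), $\hat\sigma^2=\hat g^\top\hat V\hat g/n$ with $\hat g=(w(\hat p),w'(\hat p)\hat\beta)^\top$. For these two tests $w$ is required to be continuously differentiable at $p$, as in the original theorems.

In (2.6), the *original bootstrap test* uses $\hat r=1$. We also consider the *signed bootstrap test*, which uses $\hat r=\operatorname{sgn}\hat\beta$, with $\operatorname{sgn}0=1$.

**Algorithm 1** (Tests for the hypotheses (2.2)).

1. Compute $\hat\beta$, $\hat p$ and $\hat V$, and choose $d^*$ from (2.4)–(2.6).
2. Compute $q_\alpha^*=\inf\{t:\mathbb P^*(d^*\le t)\ge\alpha\}$.
3. Reject $H_0$ if $\hat d<q_\alpha^*$.

Distribution functions are increasing and right-continuous, so the test rejects exactly when

$$\pi_n:=\mathbb P^*(d^*\le\hat d)<\alpha. \tag{2.7}$$

If $w(\hat p)\le0$, or a required derivative $w'(\hat p)$ does not exist, we set $\pi_n=1$. The probability of this event tends to zero.

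Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(\alpha)$. For (2.4) the rule reads $\hat d<\theta+z_\alpha\hat\sigma$. When $\alpha<1/2$, this is the usual requirement that the interval $w(\hat p)\hat\beta\pm z_{1-\alpha}\hat\sigma$ lie in $(-\theta,\theta)$.

For $w(y)=\max\{y,1-y\}$ there is also the *intersection test*, which rejects when the TOST rejects for both weights $y$ and $1-y$. The six original theorems correspond to our results as follows.

| Koletzko et al. (2026) | Test | Treated in |
|---|---|---|
| Theorems 7.1, 7.2 | (2.4), (2.5) with $w\equiv1$ | Theorem 4.1 |
| Theorems 7.3, 7.4 | (2.4), (2.5) with smooth $w$ | Theorem 4.1 |
| Theorem 7.5 | intersection test | Theorem 4.2 |
| Theorem 7.6 | (2.6) with $\hat r=1$ | Theorem 4.1 |

**Remark 2.2.** We obtain every conclusion of these theorems, apart from two necessary changes on the boundary $d=\theta$.

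(i) The original bootstrap is centred at a positive interaction even if $\beta<0$. We prove its boundary claim when

$$\beta>0\qquad\text{or}\qquad V_{12}=0\qquad\text{or}\qquad a_-=-a_+. \tag{2.8}$$

This condition holds for every $\beta$ and $w$ if $\hat p$ is the trial proportion (Proposition 4.3), which is the estimator used in the original simulations and case study. It also holds for every $\hat p$ at the kink of $\max\{y,1-y\}$. Without (2.8) the claim is false in general: Proposition 4.4 gives the true limit, and in Example 4.5 that limit exceeds $\alpha$. The signed bootstrap test satisfies the full claim without (2.8).

(ii) At $p=1/2$ the intersection test is valid, but its limiting rejection probability is in general smaller than the value $\alpha$ stated in Theorem 7.5. Theorem 4.2 gives the exact value.

## 3 Concluding remarks

The validity of all six tests follows from the pointwise limit of the integral (2.7). The Cox model enters only through (A1), so the proof also applies to other regression models with asymptotically normal estimators. If the prevalence is estimated with the help of prognostic covariates, $V_{12}$ need not vanish, and we recommend the signed bootstrap test.

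Like the original theorems, our results concern fixed parameter values and the exact conditional quantile $q_\alpha^*$. Uniformity in the parameters and the Monte Carlo error of a simulated quantile are not considered here.

## 4 Supplementary Material

Sections 4.1 and 4.2 contain the entire validity proof. Section 4.3 examines condition (2.8) and is not used in that proof.

Besides elementary probability, we use Skorokhod's theorem: if random vectors converge in distribution, then there are copies of them and of their limit, on a common probability space, that converge at every sample point (Billingsley, 1999, Theorem 6.7).

### 4.1 Asymptotic validity of the tests (2.4), (2.5) and (2.6)

**Theorem 4.1** (Asymptotic validity of Algorithm 1). *Assume (A1)–(A3) and let $\alpha\in(0,1)$. The TOST, the folded normal test and both bootstrap tests have the following properties.*

*(i) The rejection probability $\mathbb P(\pi_n<\alpha)$ tends to $0$ if $d>\theta$, and to $1$ if $d<\theta$.*

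*(ii) Let $d=\theta$, and for the original bootstrap test assume (2.8). Then*

$$\limsup_{n\to\infty}\mathbb P(\pi_n<\alpha)\le\alpha.$$

*If $w$ is differentiable at $p$, then $\mathbb P(\pi_n<\alpha)\to\alpha$.*

*Proof.* By (A1), $(Z_n,\hat V)\xrightarrow{d}(Z,V)$, and $\pi_n$ is a Borel function of $(Z_n,\hat V)$. By Skorokhod's theorem we may therefore assume that $(Z_n,\hat V)\to(Z,V)$ at every sample point.

Fix a sample point and a value of $\xi$, so that all sequences are deterministic. Then $Y_n:=\hat V^{1/2}\xi\to Y:=V^{1/2}\xi$. For $r=\pm1$ and $x\in\mathbb R^2$, define

$$L_r(x)=r\,w(p)x_1+\frac{\theta}{w(p)}D(x_2).$$

This is a maximum of two linear forms, so it is sub-additive. It is linear if $w$ is differentiable at $p$.

For the bootstrap tests, $|\beta^*|=\theta/w(\hat p)+\hat rY_{n1}/\sqrt n$ for large $n$. Applying (2.3) to $p^*=p+(Z_{n2}+Y_{n2})/\sqrt n$ and to $\hat p=p+Z_{n2}/\sqrt n$ gives

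$$\begin{aligned}\sqrt n(d^*-\theta)&=\hat r\,w(p^*)Y_{n1}+\frac{\theta}{w(\hat p)}\sqrt n\,\{w(p^*)-w(\hat p)\}\\&=L_{\hat r}(Z+Y)-L_{\hat r}(Z)+o(1).\end{aligned} \tag{4.1}$$

For the other two tests, $\sqrt n(d^*-\theta)$ equals $\sqrt n\,\hat\sigma\xi_1$ for large $n$, and so tends to $v\xi_1$.

*Case 1: $d\ne\theta$.* For every test we have $d^*\to\theta$ and $\hat d\to d$. By dominated convergence in $\xi$, $\pi_n\to1$ if $d>\theta$, and $\pi_n\to0$ if $d<\theta$. This holds at every sample point, and (i) follows.

*Case 2: $d=\theta$.* Now $|\beta|=\theta/w(p)>0$. Put $s=\operatorname{sgn}\beta$. For large $n$ we have $|\hat\beta|=|\beta|+sZ_{n1}/\sqrt n$, so (2.3) gives

$$\sqrt n(\hat d-\theta)=s\,w(\hat p)Z_{n1}+|\beta|\sqrt n\,\{w(\hat p)-w(p)\}\to L_s(Z). \tag{4.2}$$

The variable $L_s(Z)$ is a maximum of two normal variables with variances $v_\pm^2>0$. Its distribution function $G$ is therefore continuous, and $U:=G(L_s(Z))$ is uniform on $(0,1)$.

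For the TOST and the folded normal test, $v\xi_1$ has distribution function $G$. Dominated convergence gives $\pi_n\to\mathbb P^*(v\xi_1\le L_s(Z))=U$.

For the bootstrap tests, $\hat r$ is eventually a constant $r$, with $r=1$ for the original test and $r=s$ for the signed test. The pair of normal variables

$$r\,w(p)Y_1+a_\pm|\beta|Y_2$$

has, up to order, the same joint law as the pair with $s$ in place of $r$. This is trivial if $r=s$. Otherwise (2.8) applies: replace $Y_1$ by $-Y_1$ if $V_{12}=0$, and $Y$ by $-Y$ if $a_-=-a_+$. It follows that $L_r(Y)$ has distribution function $G$, and that $L_r(z+Y)$ has no atoms for any fixed $z$. By (4.1), (4.2), dominated convergence and sub-additivity,

$$\pi_n\to\Pi:=\mathbb P^*\big(L_r(Z+Y)-L_r(Z)\le L_s(Z)\big)\ \ge\ \mathbb P^*\big(L_r(Y)\le L_s(Z)\big)=U, \tag{4.3}$$

with equality if $L_r$ is linear.

Thus $\lim\pi_n\ge U$ for every test, and Fatou's lemma gives $\limsup\mathbb P(\pi_n<\alpha)\le\mathbb P(U\le\alpha)=\alpha$. If $w$ is differentiable at $p$, then $\pi_n\to U$, and so $\mathbb P(\pi_n<\alpha)\to\alpha$. $\square$

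### 4.2 Asymptotic validity of the intersection test

**Theorem 4.2** (Asymptotic validity of the intersection test). *Let $w(y)=\max\{y,1-y\}$ and $\alpha\in(0,1)$, and assume (A1) and (A3). The rejection probability of the intersection test tends to $0$ if $d>\theta$, to $1$ if $d<\theta$, and to $\alpha$ if $d=\theta$ and $p\ne1/2$. If $d=\theta$ and $p=1/2$, it tends to*

$$\mathbb P(N_+<z_\alpha,\ N_-<z_\alpha)\le\alpha,\qquad N_\pm=\frac{s\,(Z_1/2\pm\beta Z_2)}{v_\pm},\quad s=\operatorname{sgn}\beta. \tag{4.4}$$

*The inequality is strict if $V$ is nonsingular.*

*Proof.* The test rejects when the larger of the TOST $p$-values for the weights $y$ and $1-y$ is below $\alpha$. The preceding proof gives their pointwise limits under one and the same coupling.

*Case 1: $d\ne\theta$.* If $d>\theta$, at least one $p$-value tends to $1$. If $d<\theta$, both tend to $0$.

*Case 2: $d=\theta$.* If $p\ne1/2$, one $p$-value tends to $0$ and the other to a uniform variable. If $p=1/2$, they tend to the uniform variables $\Phi(N_+)$ and $\Phi(N_-)$, which gives (4.4). For nonsingular $V$, the pair $(N_+,N_-)$ has a positive density on $\mathbb R^2$, so the inequality is strict. $\square$

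The proof of Theorem 7.5 in Koletzko et al. (2026) obtains the limit $\alpha$ at $p=1/2$ by asserting that the two studentized statistics differ by $o_{\mathbb P}(1)$. Their difference in fact converges in distribution to $N_+-N_-$.

### 4.3 The role of the prevalence estimator

Here we use the linear representation of Lin and Wei (1989). In model (2.1) it reads

$$\sqrt n(\hat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_{\mathbb P}(1),\qquad \psi_i=e_3^\top\mathcal I_0^{-1}\int_0^\tau\{\tilde X_i-\bar x(t)\}\,dM_i(t). \tag{4.5}$$

In this formula $\tilde X_i=(X_{iT},X_{iS},X_{iT}X_{iS})^\top$, $e_3=(0,0,1)^\top$, and $\mathcal I_0$ is the limiting information per patient. The deterministic function $\bar x(t)\in[0,1]^3$ is the limiting risk-weighted covariate mean, and

$$M_i(t)=I\{T_i\le\min(t,C_i)\}-\int_0^{\min(t,T_i,C_i)}h(u\mid X_i)\,du.$$

The $\psi_i$ are i.i.d. with variance $V_{11}$, and they are bounded because $\int_0^\tau h_0<\infty$. Given $X_i$, the process $M_i$ is a martingale and the integrand in (4.5) is deterministic. Hence $\mathbb E(\psi_i\mid X_i)=0$.

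**Proposition 4.3.** *Suppose $\mathbb P(X_{iS}=1)=p$, and let $\hat p=\bar X_S:=n^{-1}\sum_iX_{iS}$. Then (A1) holds with $V=\operatorname{diag}(V_{11},p(1-p))$. In particular, (A3) and (2.8) hold, and the inequality in (4.4) is strict.*

*Proof.* Apply the central limit theorem to $(\psi_i,X_{iS}-p)$. The coordinates are uncorrelated because $\mathbb E(\psi_i\mid X_i)=0$. The two variances are consistently estimated from the observed information and by $\hat p(1-\hat p)$. $\square$

This is in line with Table 2 of Koletzko et al. (2026). For $n=5000$, $p=1/2$ and $\alpha=0.05$, it reports boundary rejection rates of $0.042$, $0.043$ and $0.045$ for the intersection test.

**Proposition 4.4.** *Assume (A1) and (A2), with $V$ nonsingular, $d=\theta$ and $\beta<0$. Whether or not (2.8) holds, the rejection probability of the original bootstrap test tends to $\mathbb P(\Pi<\alpha)$, where $\Pi$ is defined in (4.3) with $r=1$ and $s=-1$. If $w$ is differentiable at $p$, this limit equals*

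$$\Phi(z_\alpha v_*/v),\qquad v_*^2=v^2+4\theta\,w'(p)V_{12}. \tag{4.6}$$

*For $\alpha\ne1/2$, the value (4.6) equals $\alpha$ if and only if (2.8) holds.*

*Proof.* As $V$ is nonsingular, $L_1(z+Y)$ is nondegenerate normal given $Y_2$. It therefore has a continuous, strictly increasing distribution function, and $\pi_n\to\Pi$ follows from (4.1) and (4.2) as before.

The difference $L_1(Z+Y)-L_1(Z)$ does not involve $Z_1$, so $\Pi$ is strictly decreasing in $Z_1$ for fixed $Z_2$. Since $Z_1$ has a continuous law given $Z_2$, we get $\mathbb P(\Pi=\alpha)=0$. This proves the first claim.

If $w$ is differentiable at $p$, then $L_{-1}(Z)\sim\mathcal N(0,v^2)$ and $L_1(Y)\sim\mathcal N(0,v_*^2)$, because the two variances differ only in the sign of the cross term $2\theta w'(p)V_{12}$. Thus $\Pi=\Phi(L_{-1}(Z)/v_*)$, which gives (4.6). Finally, $v_*=v$ means $w'(p)V_{12}=0$, and this is (2.8) in the present case. $\square$

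**Example 4.5** (The original bootstrap test can exceed its level). Take $w(y)=\max\{y,1-y\}$, $p=\mathbb P(X_{iS}=1)=3/4$ and $\beta=-4\theta/3$. Then $d=\theta$ and $w'(p)=1$. Only the values of $w$ near $p$ affect the limit, so $w$ may be truncated to take values in $(0,1)$.

Choose $\varepsilon>0$ with $\varepsilon|\psi_i|\le1/4$. Let each patient carry a binary marker $W_i$ with

$$\mathbb P(W_i=1\mid X_i,T_i,C_i)=\tfrac14+\tfrac12X_{iS}+\varepsilon\psi_i.$$

Since $\mathbb E(\psi_i\mid X_i)=0$, we have $\mathbb P(W_i=1\mid X_i)=\tfrac14+\tfrac12X_{iS}$ and $\mathbb E(\psi_iW_i)=\varepsilon V_{11}$.

Let $W_1',\dots,W_n'$ be an independent external sample of the marker, and let $\hat m(k)$ be the proportion with $X_{iS}=1$ among trial patients with $W_i=k$. Writing bars for sample means, put

$$\hat p=\frac1n\sum_{i=1}^n\hat m(W_i')=\bar X_S+\{\hat m(1)-\hat m(0)\}(\bar W'-\bar W).$$

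This is the outcome-model estimator (3.18) of Koletzko et al. (2026), with a saturated and hence correctly specified logistic model.

By Bayes' rule and the law of large numbers, $\hat m(1)\to9/10$ and $\hat m(0)\to1/2$. The central limit theorem now gives the convergence in (A1), with $V$ the covariance matrix of

$$\big(\psi_i,\ X_{iS}+\tfrac25(W_i'-W_i)\big)^\top.$$

This matrix is nonsingular, because $V_{11}>0$ and the independent, nonconstant variable $W_i'$ enters only the second coordinate. Moreover, $V_{12}=-\tfrac25\varepsilon V_{11}<0$, so $v_*<v$ in (4.6).

For every consistent $\hat V$ and every $\alpha<1/2$, the limiting Type I error rate of the original bootstrap test therefore exceeds $\alpha$. By Theorem 4.1, that of the signed bootstrap test equals $\alpha$.
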